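# Dual Gradient Dominance for Fisher–Rao Flows: Classification and Lower Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Carrillo, Chen, Huang, Huang and Wei analyze the Fisher–Rao gradient flow of an $f$-divergence through the dissipation of a second, *dual*, divergence. They exhibit two duals: the reverse $\chi^2$ divergence and, for power generators, the $*$-conjugate. We determine how far this method can be taken for convex $C^2$ generators with positive second derivative at $1$. We give a sufficient and necessary condition for two divergences to be dual. Every dual of the Kullback–Leibler (KL) divergence with at most polynomial growth at zero or at infinity dominates the reverse KL divergence, and there is an exponentially convergent trajectory on which all duals are infinite. Among generators that are doubling at infinity, we find the weakest duals of every energy. Finally, the supremum of the constant over all duals is $2f''(1)$. For the KL divergence and power divergences of higher order, we find the exact singularity that a dual of polynomial growth needs to reach each smaller constant.

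## 1. Introduction

Many sampling algorithms approximate a dynamics of probability densities that relaxes to a target $\rho^*$ on $\mathbb R^d$. For Langevin dynamics, the speed of relaxation is governed by the log-Sobolev constant of $\rho^*$. Fisher–Rao gradient flows are attractive because their functional inequalities can hold with constants that do not depend on the target.

Write $u=\rho/\rho^*$ and $D_f=\int f(u)\rho^*\,d\theta$. The Fisher–Rao gradient flow of $D_f$ is
$$
\partial_t\rho_t=-\rho_t\big(f'(u_t)-\mathbb E_{\rho_t}[f'(u_t)]\big). \tag{1.1}
$$
We work in the class $\mathcal F$ of convex $f\in C^2(0,\infty)$ with $f(1)=f'(1)=0$ and $f''(1)>0$. It contains the power generators $\varphi_p$, defined by $\varphi_p''(x)=x^{p-2}$. Up to constant factors, $p=1,0,2,-1$ give the KL, reverse KL, $\chi^2$ and reverse $\chi^2$ divergences.

### 1.1. The dual gradient dominance condition

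Along (1.1), a second divergence $D_g$ formally decreases at the rate
$$
I(f,g)=\operatorname{Cov}_\rho\big(f'(u),g'(u)\big).
$$
Carrillo, Chen, Huang, Huang and Wei [1] characterized the generators that satisfy gradient dominance, $I(f,f)\ge\alpha D_f$. The KL divergence is not among them. As a substitute they introduced the inequality
$$
I(f,g)\ge\alpha\,(D_f+D_g)\qquad\text{for all }\rho,\rho^*. \tag{1.2}
$$
Let $\alpha(f,g)$ be the best constant in (1.2), and call $g$ a **dual** of $f$ if $\alpha(f,g)>0$. Two results are proved in [1, Theorems 5.2 and 5.6]:

- $\varphi_{-1}$ is a dual of every $f\in\mathcal F$.
- The $*$-conjugate $x\varphi_p(1/x)=\varphi_{1-p}(x)$ is a dual of $\varphi_p$, with constant $1$ when $p\notin(0,1)$.

When differentiation along the flow is justified, (1.2) makes $D_f+D_g$ decay like $e^{-\alpha t}$. This says something only if $D_g$ is finite initially. The singularity of $g$ at zero therefore limits how badly the initial density may under-cover the target. We ask which duals exist, how weak their singularity can be, and which constants they can reach.

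### 1.2. Main results

Our first result classifies the dual pairs; see Theorem 3.2 and Corollary 3.4.

**Theorem 1.1 (informal).** *Two generators $f,g\in\mathcal F$ are dual if and only if, with $h=f+g$ and some $c>0$,*
$$
x\big(f'(y)-f'(x)\big)\big(g'(y)-g'(x)\big)\ge c\Big(h(x)+\frac{h(y)}y\Big)\qquad(0<x\le\tfrac12,\ y\ge2).
$$
*In particular, $\varphi_p$ and $\varphi_q$ are dual exactly when $p+q\le1$ or $\min\{p,q\}<0$. A dual that serves every $f$ must blow up at zero at least like some power.*

Our second result gives lower bounds on the duals of a fixed energy; see Section 4.

**Theorem 1.2 (informal).** *No dual of the KL divergence is $o(\log(1/x))$ at zero. A dual with at most polynomial growth at zero or at infinity dominates a multiple of the reverse KL divergence. For a Cauchy target and a Gaussian initial density, the KL flow converges exponentially, yet every dual is infinite at all times.*

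*For every $f$ that is doubling at infinity, an explicit one-parameter family gives the weakest possible singularities of $f+g$ among doubling duals $g$.*

Our third result concerns the constant; see Theorems 5.1 and 5.3.

**Theorem 1.3 (informal).** *For every $f\in\mathcal F$ we have $\sup_g\alpha(f,g)=2f''(1)$, and the supremum is not attained. Let $f=\varphi_p$ with $p\ge1$, and let $0<a<2$. Among duals with constant at least $a$ and at most polynomial growth at infinity, the smallest singularity at zero has order*
$$
x^{-a(p-1)}\quad(p>1),\qquad\qquad \big(\log\tfrac1x\big)^{\max\{a,1\}}\quad(p=1).
$$

The reverse KL dual of [1] thus lies at a corner of this trade-off. A larger constant requires a stronger dual, while a smaller constant permits no weaker one.

As in [1], our theorems concern the functional inequality, and we do not study the well-posedness of (1.1). The one trajectory we use is explicit.

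### 1.3. Related works

**1.3.1. Fisher–Rao gradient flows.** The closest result is [1, Theorem 4.3], a two-point criterion for the case $g=f$. Its proof loses a factor depending on $f$. We treat all pairs by a different argument, and we remove the loss when $g=f$. Mielke and Zhu [2, Theorem 4.1] showed that $\varphi_p$ satisfies gradient dominance exactly when $p\le\frac12$. This is the diagonal of the region in Theorem 1.1.

For the KL flow, decay of the reverse KL divergence also follows from [3]. Rates close to $2$ after a waiting time are known when $\rho_0/\rho^*$ is bounded below [4, 5]. The asymptotic rate $e^{-2t}$ was obtained in [6] under a weaker pointwise lower bound on $\rho_0$. By contrast, the inequalities of Theorem 1.3 hold for all densities. Crucinio and Pathiraja [7] recently applied the KL case of (1.2) to Wasserstein–Fisher–Rao flows. We know of no earlier classification of dual pairs or lower bound on general duals.

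**1.3.2. Finite-point reductions.** Reducing a moment problem to laws with few atoms is classical [8]. It is a standard tool for comparing $f$-divergences [9, 10], and [11] gives a recent two-point criterion for a different inequality. Our sharp constant for $g=f$ uses this idea. For $g\ne f$ it cannot give the sharp constant from two points (Example 3.3). In Sections 4 and 5 we also use a familiar device of converse Lyapunov theory, which is to exponentiate the travel time of a scalar ODE.

### 1.4. Organization of this paper

Section 2 fixes notation. Section 3 classifies dual pairs, Section 4 bounds duals from below, and Section 5 treats the constants. Section 6 concludes, and three technical proofs are in the appendices.

## 2. Dual Pairs of $f$-divergences

From now on $\mathbb E$ and $\mathbb P$ refer to $\rho^*$. Thus $u$ is a positive random variable with mean one. Let $\tilde u$ be an independent copy, and put
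$$
W(x,y)=xy\big(f'(y)-f'(x)\big)\big(g'(y)-g'(x)\big)\ge0 .
$$
Following the symmetrization in [1, Section 5.1], we define
$$
I(f,g)=\tfrac12\,\mathbb E\,W(u,\tilde u)\in[0,\infty].
$$
Whenever the expectations are finite,
$$
I(f,g)=\mathbb E[uf'(u)g'(u)]-\mathbb E[uf'(u)]\,\mathbb E[ug'(u)]. \tag{2.1}
$$
The form $I$ is symmetric and bilinear. For disjoint sets $S,T$,
$$
I(f,g)\ge\mathbb E[W(u,\tilde u);\,u\in S,\ \tilde u\in T]. \tag{2.2}
$$

We always write $h=f+g$. The letters $c,C$ denote positive constants that do not depend on the densities, and $\asymp$ means equality up to such constants. Every $f\in\mathcal F$ has the following properties:

- $f(x)\le(x-1)f'(x)$, and $f(x)/|x-1|$ is nondecreasing as $x$ moves away from $1$.
- On compact subsets of $(0,\infty)$, $|f'(x)|\asymp|x-1|$ and $f(x)\asymp(x-1)^2$.
- Outside any neighborhood of $1$, $f(x)\ge c|x-1|$.

**Lemma 2.1.** *If (1.2) holds for all finitely valued positive $u$ with mean one, then it holds for all positive densities. Conversely, if it holds for one smooth positive $\rho^*$ and all smooth positive $\rho$, then it holds for all such $u$.*

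The proof is in Appendix A. In particular, each of our lower bounds applies to every fixed target. When proving (1.2), we take $u$ finitely valued.

**Lemma 2.2.** *Let $0<\gamma<f''(1)g''(1)$. For all small $\eta>0$ and $J=[1-\eta,1+\eta]$,*
$$
\tfrac12\mathbb E[W(u,\tilde u);u,\tilde u\in J]\ge\gamma\,\mathbb P(u\in J)\,\mathbb E[(u-1)^2;u\in J]-\gamma\,\mathbb E[|u-1|;u\notin J]^2 .
$$

*Proof.* For small $\eta$ we have $W(x,y)\ge\gamma(x-y)^2$ on $J^2$. Expand the square around $1$ and use $\mathbb E[u-1;u\in J]=-\mathbb E[u-1;u\notin J]$. ∎

## 3. Functional Inequality: Classification of Dual Pairs

### 3.1. A sufficient and necessary condition

**Condition 3.1.** There is $c>0$ such that, for all $0<x\le\frac12$ and $y\ge2$,
$$
L(x,y):=x\big(f'(y)-f'(x)\big)\big(g'(y)-g'(x)\big)\ge c\Big(h(x)+\frac{h(y)}y\Big). \tag{3.1}
$$

If $u$ takes just two values $x<1<y$, their probabilities are $\frac{y-1}{y-x}$ and $\frac{1-x}{y-x}$. The ratio $I(f,g)/D_h$ then equals
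$$
R(x,y)=\frac{\big(f'(y)-f'(x)\big)\big(g'(y)-g'(x)\big)}{\big(\frac1x-\frac1y\big)\big(\frac{h(x)}{1-x}+\frac{h(y)}{y-1}\big)} . \tag{3.2}
$$
Let $\alpha_2=\alpha_2(f,g)=\inf_{x<1<y}R(x,y)$. Sending one of the two points to $1$ gives
$$
\alpha(f,g)\le\alpha_2(f,g)\le\frac{xf'(x)g'(x)}{h(x)}\qquad\text{for all }x\ne1. \tag{3.3}
$$

**Theorem 3.2.** *For $f,g\in\mathcal F$ the following are equivalent: (i) $g$ is a dual of $f$; (ii) $\alpha_2(f,g)>0$; (iii) Condition 3.1 holds. Moreover, $\alpha(f,f)=\alpha_2(f,f)$.*

*Proof.* By (3.3), (i) implies (ii).

**Step 1: Equivalence of (ii) and (iii).** For $x\le\frac12$ and $y\ge2$, the denominator of (3.2) is comparable to $(h(x)+h(y)/y)/x$. So (iii) says that $R$ is bounded below in this region. It remains to extend such a bound to the other regions.

For $x\le\frac12$ and $1<y\le2$, we have
$$
f'(y)-f'(x)\ge|f'(x)|\ge c\big(f'(2)-f'(x)\big),
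$$
and likewise for $g$. The denominator increases with $y$, so $R(x,y)\ge cR(x,2)$. In the same way, $R(x,y)\ge cR(\frac12,y)$ for $\frac12\le x<1$ and $y\ge2$. For $\frac12\le x<1<y\le2$, the numerator and denominator are both comparable to $(y-x)^2$.

**Step 2: Densities far from the target.** Assume (ii). Let $\tau=\mathbb E(u-1)_+=\mathbb E(1-u)_+$, the total variation distance. For $x<1<y$ we have $y-x\ge(y-1)(1-x)$, and hence
$$
W(x,y)\ge\alpha_2(y-x)\Big(\frac{h(x)}{1-x}+\frac{h(y)}{y-1}\Big)\ge\alpha_2\big((y-1)h(x)+(1-x)h(y)\big).
$$
Applying (2.2) with $S=(0,1)$ and $T=(1,\infty)$ gives
$$
I(f,g)\ge\alpha_2\,\tau D_h . \tag{3.4}
$$

**Step 3: Densities near the target.** Fix $\gamma$ and $J$ as in Lemma 2.2, with $\eta\le\frac12$. Choose $J'=[1-\eta',1+\eta']\subset J$ so small that $|f'(y)|\le\frac12|f'(x)|$ and $|g'(y)|\le\frac12|g'(x)|$ whenever $y\in J'$ and $x\notin J$. For such pairs, (3.3) gives
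$$
W(x,y)\ge\tfrac18xf'(x)g'(x)\ge\tfrac18\alpha_2h(x).
$$
If $\tau\le\eta'/4$, then $\mathbb P(u\in J')\ge\frac12$ by Markov's inequality. The disjoint regions $J\times J$, $J^c\times J'$ and $J'\times J^c$ then yield
$$
I(f,g)\ge\frac\gamma2\mathbb E[(u-1)^2;u\in J]+\frac{\alpha_2}{16}\mathbb E[h(u);u\notin J]-\gamma\,\mathbb E[|u-1|;u\notin J]^2 .
$$
The first two terms sum to at least $cD_h$. The last expectation is at most $2\tau$, and also at most $CD_h$. Thus $I(f,g)\ge(c-C\tau)D_h$ for small $\tau$. Together with (3.4), this proves (i).

**Step 4: The case $g=f$.** Here $I(f,f)=\min_m\mathbb E[u(f'(u)-m)^2]$. Given a nonconstant $u$, let $m$ be the minimizer and put
$$
F(x)=x(f'(x)-m)^2-\alpha_2h(x).
$$
By the definition of $\alpha_2$, $F$ has nonnegative expectation under every two-point law of mean one. That is, $(y-1)F(x)+(1-x)F(y)\ge0$ for $x<1<y$. Averaging over $\{u<1<\tilde u\}$ gives $\tau\,\mathbb E[F(u);u\ne1]\ge0$. Since $F(1)\ge0$, we obtain $I(f,f)-\alpha_2D_h=\mathbb EF(u)\ge0$. ∎

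So the best constants in Conditions 4.1 and 4.2 of [1] coincide. For $g\ne f$, the ratio $\alpha_2/\alpha$ can be arbitrarily large.

**Example 3.3.** Let $0<\delta\le\frac14$ and $g(x)=(x-1)^2/x$. Let $f'(x)=\sin\frac{\pi(x-1)}{2\delta}$ for $|x-1|\le\delta$, and $f'(x)=\operatorname{sign}(x-1)$ elsewhere. Then $\alpha_2(f,g)\ge\frac12$, while $\alpha(f,g)\le8\delta$.

For the first bound, put $A=f'(y)-f'(x)$ and $\Delta=\frac1x-\frac1y$. The numerator of (3.2) is at least $A\Delta/x$, and the denominator is at most $\Delta(A+\Delta)$. Since $x\Delta\le\min\{1,y-x\}\le A$, we get $1/R\le x+x\Delta/A\le2$.

For the second, let $u$ take the values $\varepsilon,1-\delta,2$ with probabilities $\delta,1-\delta-r,r$. The mean is one for $r=\delta(2-\varepsilon-\delta)/(1+\delta)\le2\delta$. We have $W(\varepsilon,1-\delta)=0$ and $W(\varepsilon,2)\le4/\varepsilon$. Hence, as $\varepsilon\to0$,
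$$
I(f,g)\le8\delta^2/\varepsilon+O(1),\qquad D_h\ge\delta/\varepsilon-O(1).
$$

### 3.2. Universal duals and power divergences

**Corollary 3.4.** *(a) A generator $g\in\mathcal F$ is a dual of every $f\in\mathcal F$ if and only if*
$$
x\big(g'(y)-g'(x)\big)\ge c\big(g(x)+g(y)/y\big)\qquad(0<x\le\tfrac12,\ y\ge2). \tag{3.5}
$$
*This holds for every $\varphi_{-\varepsilon}$ with $\varepsilon>0$. It forces $g(x)\ge cx^{-\varepsilon}$ near zero for some $\varepsilon>0$.*

*(b) The generators $\varphi_p$ and $\varphi_q$ are dual if and only if $p+q\le1$ or $\min\{p,q\}<0$.*

*Proof.* (a) For necessity, apply (3.1) to an $f$ with bounded derivative. For sufficiency, note that $f'(y)-f'(x)\ge f(x)+f(y)/y$. Both $f'(y)-f'(x)$ and the left side of (3.5) are bounded away from zero. Their product therefore dominates a multiple of their sum, which gives (3.1).

For $g=\varphi_{-\varepsilon}$, we have $x|g'(x)|\asymp g(x)$ on $(0,\frac12]$, and $g(y)/y$ is bounded on $[2,\infty)$. So (3.5) holds. Finally, taking $y=2$ in (3.5) gives $x|g'(x)|\ge\varepsilon g(x)$ on $(0,\frac12]$ for some $\varepsilon>0$. This integrates to the stated lower bound.

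(b) By symmetry and (a), assume $0\le p\le q$. As $x\to0$, $|\varphi_p'(x)|$ has order $x^{p-1}$, $\log(1/x)$ or $1$, according as $p<1$, $p=1$ or $p>1$. Also $\varphi_p(x)\asymp1$ for $p>0$, and $\varphi_0(x)\asymp\log(1/x)$.

If $p+q>1$, these orders make the right side of (3.3) tend to zero. If $p+q\le1$ and $q<1$, then $h(y)/y$ is bounded on $[2,\infty)$ and
$$
L(x,y)\ge cx^{p+q-1}\ge c'h(x),
$$
so (3.1) holds. The remaining pair is $(0,1)$, for which (2.1) gives $I=D_h$, as observed in [1]. ∎

## 4. Lower Bounds on the Dual

Throughout this section we write
$$
M(x)=-h'(x),\qquad K(y)=h'(y),\qquad H(y)=h(y)/y\qquad(x<1<y).
$$
Then $H\le K$ and $yH'=K-H$.

### 4.1. KL divergence: the reverse KL barrier

For $f=\varphi_1$, the one-point bound (3.3) is compatible with a singularity as mild as $(\log(1/x))^\varepsilon$. The stronger obstruction below comes from moving $x$ and $y$ together.

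**Theorem 4.1.** *Let $g\in\mathcal F$ be a dual of $f=\varphi_1$.*

*(a) Suppose that, for some $N$, either $g(y)=O(y^N)$ as $y\to\infty$ or $g(x)=O(x^{-N})$ as $x\to0$. Then $g\ge c\varphi_0$, so that $D_g[\rho\Vert\rho^*]\ge c\,\mathrm{KL}[\rho^*\Vert\rho]$ for all densities.*

*(b) Without any growth assumption, $\limsup_{x\to0}g(x)/\log(1/x)>0$.*

*The growth assumption in (a) cannot be removed: some dual of $\varphi_1$ has $\liminf_{x\to0}g(x)/\log(1/x)=0$.*

*Proof.* We may assume $N\ge1$.

**Step 1: Polynomial growth at infinity.** Convexity gives $g'(y)\le g(2y)/y\le Cy^N$. Take $y=x^{-1/(2N)}$ in (3.1), and put $\sigma=\log(1/x)$. Since $H(y)\ge\log y-1$,
$$
\Big(1+\frac1{2N}\Big)\sigma\,\big(x|g'(x)|+C\sqrt x\big)\ge c\Big(\frac\sigma{2N}-1\Big).
$$
Thus $\liminf_{x\to0}x|g'(x)|>0$, and $g\ge c\varphi_0$ near zero. Away from zero, this inequality holds for every $g\in\mathcal F$.

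**Step 2: Polynomial growth at zero.** We reduce this case to Step 1. With $n=N+1$, convexity gives $|g'(x)|\le2g(x/2)/x\le Cx^{-n}$. For large $y$, take $x=K(y)^{-1/n}$ in (3.1). This gives
$$
H\le CK^{1-1/n}(\log y+\log K).
$$
Wherever $H(y)\ge y$, we also have $K\ge y$. At such points it follows that $K\ge cH^{1+\varepsilon}$ with $\varepsilon=1/(2n)$. Hence there is $y_0$ such that
$$
y\ge y_0\ \text{ and }\ H(y)\ge y\quad\Longrightarrow\quad yH'\ge\tfrac c2H^{1+\varepsilon}\ge2H .
$$
Suppose $H(y_1)\ge y_1$ for some $y_1\ge y_0$. Since $H'\ge2$ wherever $H\ge y$, the inequality $H\ge y$ persists for all $y\ge y_1$. Then $(H^{-\varepsilon})'\le-c\varepsilon/(2y)$ on $[y_1,\infty)$, which is impossible for a positive function. So $h(y)<y^2$ for $y\ge y_0$, and Step 1 applies. This proves (a).

If (b) failed, then $g(x)=o(\log(1/x))$, contradicting (a). The dual in the last assertion is constructed in Appendix B. ∎

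**Example 4.2 (exponential convergence that no dual detects).** Let $\rho^*$ be the standard Cauchy density and $\rho_0$ the standard Gaussian density. Then
$$
u_0(\theta)=\sqrt{\pi/2}\,(1+\theta^2)e^{-\theta^2/2},\qquad e^{-\theta^2/2}\le u_0\le2 .
$$
The KL flow is $u_t=u_0^s/\mathbb Eu_0^s$ with $s=e^{-t}$. Since $1-\mathbb Eu_0^s\le\mathbb E\min\{1,s\theta^2\}=O(\sqrt s)$,
$$
\mathrm{KL}[\rho_t\Vert\rho^*]\le\log\sup u_t\le s\log2-\log\mathbb Eu_0^s=O(e^{-t/2}).
$$
On the other hand, for fixed $t$ and large $\sigma$, the Cauchy tail gives $\mathbb P(u_t\le e^{-\sigma})\ge c_t\sigma^{-1/2}$. Therefore
$$
D_g[\rho_t\Vert\rho^*]\ge c_t\,\sigma^{-1/2}g(e^{-\sigma}).
$$
By Theorem 4.1(b), the right side is unbounded in $\sigma$ for every dual $g$. So every dual is infinite at every time.

### 4.2. General energies

For any dual pair, (3.1) implies
$$
x\big(M(x)+K(y)\big)^2\ge cH(y)\qquad(0<x\le\tfrac12,\ y\ge2). \tag{4.1}
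$$
Taking $y=2$ shows that $M(x)\to\infty$ as $x\to0$. Our first consequence of (4.1) needs no growth assumption on the dual.

**Theorem 4.3.** *If $f,g\in\mathcal F$ are dual and $f'(\infty)=\infty$, then $f(0+)+g(0+)=\infty$.*

*Proof.* For $y\ge y_0$ large, let $x(y)$ be the largest solution of $M(x)=K(y)$. Then $x(y)\to0$, and (4.1) gives $x(y)\ge cH/K^2$.

Suppose $h(0+)<\infty$. Then $xM(x)\le h(0+)-h(x)\to0$, and so $H/K\le Cx(y)M(x(y))\to0$. The layer-cake formula and integration by parts give, for every $Y>y_0$,
$$
h(0+)=\int_0^1M\,dx\ge\int_{y_0}^Yx(y)K'(y)\,dy\ge c\int_{y_0}^Y\frac{HK'}{K^2}\,dy\ge c\Big(-1+\int_{y_0}^Y\Big(1-\frac HK\Big)\frac{dy}y\Big).
$$
The right side diverges as $Y\to\infty$, a contradiction. ∎

Call $f$ **doubling** if $\limsup_{y\to\infty}yf'(y)/f(y)<\infty$. This is the $\Delta_2$ condition of Orlicz space theory. It holds for all $\varphi_p$, and whenever $f'(\infty)<\infty$.

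Set $\iota=1$ if $f'(\infty)=\infty$, and $\iota=0$ otherwise. For $\kappa>0$ and $0<x\le1$, define
$$
\omega(x)=\frac1{x(1+|f'(x)|)},\qquad G_\kappa(x)=\int_x^1\Big(|f'(s)|+\frac\iota s\Big)\exp\Big(\kappa\int_x^s\omega(r)\,dr\Big)ds .
$$

**Theorem 4.4.** *Let $f\in\mathcal F$ be doubling.*

*(a) Every doubling dual $g$ satisfies $f+g\ge cG_\kappa$ on $(0,\frac12]$ for some $\kappa,c>0$.*

*(b) For every $\kappa>0$ there is a doubling dual $g$ with $f+g\le CG_\kappa$ on $(0,\frac12]$ and $g\le Cf$ on $[\frac12,\infty)$.*

*Consequently, a density with $D_f<\infty$ has $D_g<\infty$ for some doubling dual $g$ if and only if $\mathbb E[G_\kappa(u);u\le\frac12]<\infty$ for some $\kappa>0$.*

*Proof.* (a) On $(0,\frac12]$ we have $M\ge|f'|$, and (3.3) gives $M\ge\alpha(f,g)\,\omega h$.

Suppose $\iota=1$. For small $x$, choose $y\ge2$ with $K(y)=M(x)$. Since $h$ is doubling, $H(y)\ge cK(y)$. Then (4.1) gives $M(x)\ge c/x$, and after decreasing $c$ this holds on all of $(0,\frac12]$.

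In both cases, averaging these bounds gives, for some $\kappa>0$,
$$
-h'\ge\kappa\big(|f'|+\iota/x+\omega h\big),\qquad\text{while}\qquad -G_\kappa'=|f'|+\iota/x+\kappa\omega G_\kappa .
$$
Choose $c\le\kappa$ with $cG_\kappa(\frac12)\le h(\frac12)$. Then $z=h-cG_\kappa$ satisfies $-z'\ge\kappa\omega z$ and $z(\frac12)\ge0$. Hence $z\ge0$ on $(0,\frac12]$.

(b) The function $G_\kappa$ need not be convex, so we replace $\omega$ by the decreasing function $w(x)=\int_x^1\omega(r)\,dr/r$. Monotonicity of $f'$ gives $w(x)\ge(1-x)\omega(x)$. Also $0\le xw\le1$ and $(xw)'=w-\omega$, so $\int_x^sw\le1+\int_x^s\omega$. Define
$$
g(x)=\int_x^1\Big(|f'(s)|+\iota\frac{1-s}s\Big)\exp\Big(\kappa\int_x^sw(r)\,dr\Big)ds\qquad(x\le1),
$$
and $g=f+\iota\varphi_0$ on $[1,\infty)$. On $(0,1]$ we have $f\le g\le e^\kappa G_\kappa$, and
$$
-g'=|f'|+\iota(1/x-1)+\kappa wg
$$
is nonincreasing. Both one-sided second derivatives of $g$ at $1$ equal $f''(1)+\iota$. So $g\in\mathcal F$, it is doubling, and it obeys the stated upper bounds.

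It remains to check (3.1). First,
$$
L(x,y)\ge x\big(f'(2)+|f'(x)|\big)\,\kappa w(x)g(x)\ge cg(x)\ge\tfrac c2h(x).
$$
If $\iota=0$, then $H$ is bounded and this suffices. If $\iota=1$, we also have $L(x,y)\ge(1-x)f'(y)\ge cH(y)$. ∎

**Remark 4.5.** As $x\to0$, $G_\kappa$ has the following orders.

| Energy | Order of $G_\kappa(x)$ |
|---|---|
| KL, $f=\varphi_1$, with $\kappa<1$ | $\log(1/x)$ |
| $\chi^2$, $f=\varphi_2$ | $x^{-\kappa/2}$ |
| Jensen–Shannon, $f'(x)=\log\frac{2x}{1+x}$ | $(\log(1/x))^\kappa$ |

The Jensen–Shannon generator is bounded near zero and equals its own $*$-conjugate. So the $*$-conjugate is not a dual in general. The last assertion of Theorem 4.1 shows that doubling of $g$ cannot be dropped from Theorem 4.4(a). ◊

## 5. Optimal Constants

### 5.1. General results

**Theorem 5.1.** *For every $f\in\mathcal F$,*
$$
\sup_{g\in\mathcal F}\alpha(f,g)=2f''(1),
$$
*and the supremum is not attained. If $f(0+)$ and $f'(\infty)$ are finite, then every dual with at most polynomial growth at infinity has $\alpha(f,g)<f'(\infty)$.*

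For the Jensen–Shannon divergence the supremum is $1$, while duals of polynomial growth stay below $\log2$. This is why our construction uses rapidly growing duals.

Put $\psi(x)=(x-1)^2/x$. The next lemma is proved in Appendix C.

**Lemma 5.2.** *For $f\in\mathcal F$ and $b>1$, there is $c_0=c_0(f,b)>0$ such that*
$$
I(f,\Phi\circ\psi)\ge c_0\,\mathbb E\,\Phi'(\psi(u))
$$
*for every convex $\Phi\in C^2[0,\infty)$ that vanishes on $[0,\psi(b)]$.*

*Proof of Theorem 5.1.* Letting $x\to1$ in (3.3) gives
$$
\alpha(f,g)\le\frac{2f''(1)g''(1)}{f''(1)+g''(1)}<2f''(1).
$$

Now fix $0<\beta<\gamma<2f''(1)=f''(1)\psi''(1)$. Apply Lemma 2.2 to $(f,\psi)$, with $\eta$ so small that $\gamma(x-1)^2\ge\beta\psi(x)$ on $J$. Since $\mathbb E|u-1|\le2$,
$$
\begin{aligned}
I(f,\psi)&\ge\beta\,\mathbb E[\psi(u);u\in J]-\gamma\,\mathbb P(u\notin J)-2\gamma\,\mathbb E[|u-1|;u\notin J]\\
&\ge\beta D_\psi-C_1\mathbb E[\psi(u);u\notin J].
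\end{aligned}
$$
We absorb the last term with a second function. Let $b=1+\eta/2$ and $N=(\beta+1)/c_0$, and put
$$
\Phi(t)=(t-\psi(b))_+^3e^{Nt},\qquad k=\Phi\circ\psi .
$$
Since $\Phi'\ge N\Phi$, Lemma 5.2 gives $I(f,k)\ge(\beta+1)D_k$. The interval $[1/b,b]$ lies in the interior of $J$, so $\psi\le C_2k$ outside $J$. Therefore $g_1=\psi+C_1C_2k\in\mathcal F$ satisfies
$$
I(f,g_1)\ge\beta D_{g_1}.
$$
By Corollary 3.4(a), also $I(f,g_1)\ge I(f,\psi)\ge cD_f$. For $g=\lambda g_1$, we conclude that
$$
D_f+D_g\le\Big(\frac1{c\lambda}+\frac1\beta\Big)I(f,g).
$$
Let $\lambda\to\infty$, and then $\beta\to2f''(1)$.

For the last assertion, let $g$ be a dual with $g(y)=O(y^n)$. Then $yg'(y)\le(n+1)g(y)$ along some sequence $y\to\infty$. Suppose $g'(\infty)=\infty$. Dividing (3.1) by $g(y)/y$ and passing to the limit along this sequence gives
$$
(n+1)\,x\big(f'(\infty)-f'(x)\big)\ge c\qquad(0<x\le\tfrac12).
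$$
This is false, because $f(0+)<\infty$ implies $xf'(x)\to0$. Hence $g'(\infty)<\infty$. Letting $x\to\infty$ in (3.3) now gives
$$
\alpha(f,g)\le\frac{f'(\infty)g'(\infty)}{f'(\infty)+g'(\infty)}<f'(\infty).\qquad∎
$$

### 5.2. The exact trade-off for KL and higher powers

**Theorem 5.3.** *Let $f=\varphi_p$ with $p\ge1$, and let $0<a<2$. Put $\Lambda(x)=x^{-a(p-1)}$ if $p>1$, and $\Lambda(x)=(\log(1/x))^{\max\{a,1\}}$ if $p=1$.*

*(a) Let $g\in\mathcal F$ satisfy $\alpha(f,g)\ge a$. If $p=1$ and $a<1$, assume also one of the growth bounds in Theorem 4.1(a). Then $g\ge c\Lambda$ on $(0,\frac12]$.*

*(b) There is $g\in\mathcal F$ with $\alpha(f,g)\ge a$, such that $g\asymp\Lambda$ on $(0,\frac12]$ and $g(y)\asymp y$ on $[2,\infty)$.*

*Proof.* For $0<x\le1$, let $\ell(x)=\int_x^1s^{-p}ds$. Direct computation gives
$$
xf'(x)\ell'(x)=\ell(x),\qquad x^{1-p}=1+(p-1)\ell(x).
$$

(a) By (3.3), $xf'g'\ge ag$. So $|g'|/g\ge a|\ell'|/\ell$ on $(0,1)$, and $g\ge c\ell^a$ on $(0,\frac12]$. This is the claim unless $p=1$ and $a<1$, where Theorem 4.1(a) applies.

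(b) If $p=1$, it suffices to treat $a\ge1$. Let $\delta=\frac12$ if $a\ge1$, and $\delta=\min\{\frac12,p-1\}$ if $a<1$. Define
$$
\Gamma(z)=\int_0^zt(1+\delta t)^{a-2}dt,\qquad g_1(x)=\begin{cases}\Gamma(\ell(x)),&x\le1,\\ \varphi_0(x),&x\ge1.\end{cases}
$$
This function has the required orders at zero and at infinity.

**Step 1: The nonlocal term has a favorable sign.** For $x\le1$,
$$
-xg_1'(x)=\frac\ell{1+\delta\ell}\,P(\ell),\qquad P(z)=(1+(p-1)z)(1+\delta z)^{a-1}.
$$
By the choice of $\delta$, the function $P$ is nondecreasing, and $P(0)=1$. Hence $-g_1'$ is decreasing on $(0,1]$. Both one-sided second derivatives at $1$ equal $1$, so $g_1\in\mathcal F$.

Since $\ell\ge\log(1/x)\ge2(1-x)/(1+x)$, we also get $-xg_1'\ge\ell/(1+\ell/2)\ge1-x$. Thus, on all of $(0,\infty)$,
$$
xg_1'(x)\le x-1\le pf(x)+x-1=xf'(x).
$$
So $\mathbb E[ug_1'(u)]\le0\le\mathbb E[uf'(u)]$, and (2.1) gives $I(f,g_1)\ge\mathbb E[uf'(u)g_1'(u)]$.

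**Step 2: A pointwise inequality.** We show that $xf'g_1'\ge ag_1+\varepsilon f$ for some $\varepsilon>0$.

For $x\ge1$, the left side is $(x-1)f'(x)$. This is at least $f(x)$, and also at least $(x-1)\log x\ge2\varphi_0(x)$. So $\varepsilon=1-a/2$ works there.

For $x\le1$,
$$
xf'g_1'-ag_1=\ell\,\Gamma'(\ell)-a\Gamma(\ell)=(2-a)\int_0^\ell z(1+\delta z)^{a-3}dz\ge c(1-x)^2\ge\varepsilon f(x).
$$
Here we used $\ell\ge1-x$ and the boundedness of $f$ on $(0,1]$.

The two steps give $I(f,g_1)\ge aD_{g_1}+\varepsilon D_f$. Take $g=(a/\varepsilon)g_1$. ∎

**Remark 5.4.** Near zero, $\varphi_{1-p}\asymp\ell$. So for $p\ge1$, the $*$-conjugate used in [1, Theorem 5.6] has the least singularity compatible with the constant $1$. No dual with that singularity has a larger constant. ◊

## 6. Conclusion

Whether two generators in $\mathcal F$ satisfy dual gradient dominance is decided by one inequality between a small and a large density ratio. The reverse $\chi^2$ dual of [1] can be replaced by any negative power, but no subpolynomial singularity serves all energies. The reverse KL dual of the KL divergence is minimal, and as a result the method misses some exponentially convergent trajectories. The constant can be raised arbitrarily close to $2f''(1)$ and no further.

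We have not determined the weakest duals of energies that are not doubling. The exact trade-off between singularity and constant is also open outside the family $\varphi_p$, $p\ge1$.

## Appendix A. Proof of Lemma 2.1

Suppose (1.2) holds for finitely valued $u$. If $u$ takes values in a compact subset of $(0,\infty)$, condition it on finer and finer partitions of that set into intervals. The resulting variables have mean one and converge uniformly to $u$. So (1.2) holds for $u$.

For a general nonconstant $u$, put
$$
a_n=\mathbb E[1-u;\tfrac1n\le u<1],\qquad b_n=\mathbb E[u-1;1<u\le n],\qquad m_n=\min\{a_n,b_n\}.
$$
All three sequences converge to $\mathbb E(u-1)_+>0$. For large $n$, define
$$
w_n=\frac{m_n}{a_n}\mathbf 1_{[1/n,1)}+\mathbf 1_{\{1\}}+\frac{m_n}{b_n}\mathbf 1_{(1,n]},\qquad Z_n=\mathbb Ew_n(u).
$$
Then $0\le w_n\le1$, $w_n\to1$ pointwise, and $Z_n\to1$. Reweighting the law of $u$ by $w_n/Z_n$ gives a compactly supported law of mean one. Since $W\ge0$, the previous case yields
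$$
Z_n^{-2}I(f,g)\ge\alpha Z_n^{-1}\mathbb E[w_n(u)h(u)].
$$
Fatou's lemma gives (1.2). This truncation is a variant of [1, Lemma 4.4].

Conversely, take a finitely supported law of mean one. Cut $\mathbb R^d$ into parallel slabs whose $\rho^*$-masses are its probabilities. This realizes the law as a step function $u$. Mollifying and normalizing gives smooth ratios that converge to $u$ almost everywhere and stay in a compact subset of $(0,\infty)$. Both sides of (1.2) converge by dominated convergence. ∎

## Appendix B. The Example in Theorem 4.1

Define recursively
$$
r_1=2,\qquad S_k=\exp\sum_{j\le k}(r_j+1),\qquad r_{k+1}=\exp(S_k^4+1).
$$
Choose smooth nondecreasing functions $\nu$ on $[2,\infty)$ and $V$ on $[\log2,\infty)$ such that, for all $k\ge1$,
$$
\nu=r_k\ \text{ on }[k+1,\ k+2-1/r_{k+1}],\qquad V=S_k\ \text{ on }[\log r_k,\ S_k^4].
$$
With $\sigma=\log(1/x)$, put
$$
g_+(y)=\exp\int_2^y\nu(s)\,ds\quad(y\ge2),\qquad g_-(x)=\int_{\log2}^\sigma\frac{V(s)}{\sqrt s}\,ds\quad(x\le\tfrac12).
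$$
The function $g_+$ is convex, and $g_+(k+2)\le S_k$. The function $g_-$ is convex because $|g_-'|=e^\sigma V(\sigma)/\sqrt\sigma$ increases for $\sigma\ge\frac12$.

Since $g_-'(\frac12)<0<g_+'(2)$, there is $g\in\mathcal F$ with $g'=g_-'$ on $(0,\frac12]$ and $g'=g_+'$ on $[2,\infty)$. For $f=\varphi_1$, $x\le\frac12$ and $y\ge2$, we have
$$
L(x,y)\ge V(\sigma)\sqrt\sigma+x\nu(y)g_+(y),\qquad h(x)\le CV(\sigma)\sqrt\sigma,\qquad \frac{h(y)}y\le Cg_+(y).
$$
Choose $k$ with $1/r_{k+1}\le x\le1/r_k$. If $y\ge k+2$, then $x\nu(y)\ge1$. If $y\le k+2$, then $g_+(y)\le S_k\le V(\sigma)$. In both cases (3.1) holds with a uniform constant, so $g$ is a dual of $\varphi_1$.

At $\sigma=S_k^4$ we have $g(e^{-\sigma})\le C+2\sigma^{3/4}$. Hence $\liminf_{x\to0}g(x)/\log(1/x)=0$. ∎

## Appendix C. Proof of Lemma 5.2

Let $k=\Phi\circ\psi$ and $Q=\Phi'\circ\psi$, and let $W$ be the kernel of the pair $(f,k)$. The function $k$ is convex, and both $k$ and $Q$ vanish on $[1/b,b]$. Choose $r\in(1,b)$ so close to $1$ that
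$$
m:=\min\{f'(b)-f'(r),\ f'(1/r)-f'(1/b)\}>0 .
$$
Put $c_1=1-b^{-2}$. Since $\psi'(x)=1-x^{-2}$,
$$
x|k'(x)|\ge c_1Q(x)\quad(x<1/b),\qquad k'(y)\ge c_1Q(y)\quad(y>b).
$$

First let $x<1/b$ and $y>1/r$. Then $k'(y)\ge0$, so $W(x,y)\ge mc_1\,yQ(x)$. Since $\mathbb E[u;u>1/r]\ge1-1/r$, (2.2) gives
$$
I(f,k)\ge mc_1(1-1/r)\,\mathbb E[Q(u);u<1/b].
$$

Next let $x\le r$ and $y>b$, so that $k'(x)\le0$. If $xy\ge1$, then $W(x,y)\ge mk'(y)\ge mc_1Q(y)$. If $xy<1$, then $x<1/b$ and $\psi(x)>\psi(1/y)=\psi(y)$. In that case
$$
W(x,y)\ge m\,x|k'(x)|\ge mc_1Q(x)\ge mc_1Q(y).
$$
Markov's inequality gives $\mathbb P(u\le r)\ge1-1/r$, so (2.2) yields
$$
I(f,k)\ge mc_1(1-1/r)\,\mathbb E[Q(u);u>b].
$$
Averaging the two bounds proves the lemma with $c_0=\frac12mc_1(1-1/r)$. ∎
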